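# The Price of Heterogeneity in Multi-Agent Linear Contextual Bandits with a Generic Center

Claude

*Autonomous unpublished manuscript*

## Abstract

How different can linear bandit tasks be before sharing data stops helping? For $M$ agents that play $T$ rounds with $d$-dimensional parameters at mutual distance at most $\varepsilon$, Do, Nguyen-Tang and Arora showed that collaboration is useless in the worst case once $\varepsilon\ge d/\sqrt T$. Their hard instances are centered at the origin, whereas their simulations use a center with a random direction. We determine how much such a center helps. Arbitrary decision sets are fixed first, a center of norm $1/2$ is drawn uniformly, and an adversary then places the agents within distance $\varepsilon/2$ of it. For known $\varepsilon\le1/2$, $T\ge\max\{M,d^3\}$, and unrestricted communication and computation, the optimal expected group regret is

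$$\tilde\Theta\Big(d\sqrt{MT}+M\min\big\{\varepsilon^2dT,\ (\varepsilon dT)^{2/3},\ d\sqrt T\big\}\Big).$$

Collaboration therefore helps until $\varepsilon\approx(d/\sqrt T)^{1/2}$, the square root of the worst-case threshold. The lower bound for the second term uses a single decision set and holds even if the agents are told the center.

## 1 Introduction

Agents that solve related tasks can divide the cost of exploration among themselves, but they pay for the differences between their tasks. Do et al. [2023] formalized this trade-off as the $\varepsilon$-MALCB problem, in which $M$ linear contextual bandits have parameters with $\|\theta_i-\theta_j\|\le\varepsilon$. They give the upper bound $\tilde{\mathcal O}(d\sqrt{MT}+\min\{\varepsilon dMT,dM\sqrt T\})$ for their algorithm H-LinUCB, and the lower bound $\Omega(d\sqrt{MT}+\min\{\varepsilon MT,dM\sqrt T\})$. Their paper contains two quite different kinds of instance.

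- **Instances in the lower bound.** Every $\theta_m$ has norm at most $\varepsilon/2$. The agents are close because all rewards are small, and their preferred actions are unrelated.
- **Instances in the simulations.** The parameters are $\theta_m=\nu u+\frac\varepsilon2v_m$ for a random unit vector $u$. The agents perturb a common preference.

One may hope that the second kind is easier. On the unit ball, a small parameter error has only a quadratic cost. On a polytope, however, the cost is linear whenever the center is close to a tie between actions, and a polytope with many vertices can have near-ties in most directions. We ask how far the guarantees for $\varepsilon$-MALCB can be improved when $u$ is random, while the decision sets and the deviations $v_m$ remain adversarial.

**Motivating application.** A recommendation platform builds its catalog before it learns the average taste of its users. Users who are torn between similar items need individual treatment. Our question is how much individual exploration the worst catalog can force, when it was not designed around that average taste.

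**Contributions.** For $0\le\varepsilon\le\nu\le1/2$ with $\nu>0$, define

$$\Phi=\min\Big\{\varepsilon T,\ \frac{\varepsilon^2dT}{\nu},\ \Big(\frac{\varepsilon^2d^2T^2}{\nu}\Big)^{1/3},\ d\sqrt T\Big\}.\tag{1}$$

In the statements below, regret is maximized over the deviations and then averaged over $u$.

- First, we construct a decision set on which every algorithm has group regret $\Omega(M\Phi/\log d)$, even if it knows $u$ (Theorem 4.2).
- Second, we show that no decision sets fixed in advance are harder. Given $\varepsilon$ and $\nu$, an algorithm with unrestricted communication and computation has regret $\tilde{\mathcal O}(d\sqrt{MT}+M\Phi+dM)$ (Theorem 4.1). Our bounds match up to logarithms whenever $M\le T$.
- Third, we show that H-LinUCB stops collaborating too early on such instances. Take $\nu=1/2$, $T\ge Md^4$ and $\varepsilon=d/\sqrt T$, where independent learning is optimal in the worst case. Then H-LinUCB loses a factor $\sqrt M$, up to a logarithm (Corollary 5.2).

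## 2 Related work

Bounded dissimilarity was studied by Soare et al. [2014] for linear bandits, by Wang et al. [2021] for multi-armed bandits, and by Sessa et al. [2023] for kernel bandits. After Do et al. [2023], the closest work is that of Huang et al. [2025]. They draw the agents' parameters from a Gaussian population and obtain matching bounds for the worst population mean. Their lower bound for high heterogeneity sets that mean to zero, and their transitions occur at heterogeneity of order $T^{-1/2}$. For a center of constant norm, ours occur at order $T^{-1/4}$. Hong et al. [2022] bound the Bayes regret of Thompson sampling when both the center and the deviations are Gaussian. Our algorithm uses a prior of their hierarchical form, although our deviations are adversarial.

Another line of work makes the contexts stochastic or smoothed [Kannan et al., 2018, Ghosh et al., 2023, Li et al., 2025]. We leave the contexts arbitrary and randomize one vector, in the spirit of smoothed analysis [Spielman and Teng, 2004]. The quadratic cost of estimation error on strongly convex sets, and the Bayes lower bound $d\sqrt T$ on the sphere, are due to Rusmevichientong and Tsitsiklis [2010]. Part (a) of Theorem 4.2 is a variant of that bound, included for completeness.

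Several of our tools are classical. The algorithm is EXP4 [Auer et al., 2002] with linear reward estimates [Dani et al., 2007, Bubeck et al., 2012]. Its analysis uses the parametrization of monotone maps by Minty [1962] and a Jacobian integral of the kind used in Alexandrov–Bakelman–Pucci estimates. The lower bound combines random spherical codes [Shannon, 1959] with the usual blockwise testing argument [Lattimore and Szepesvári, 2020, Chapter 24]. To our knowledge, the rate (1), Lemma 4.2 and the use of near-ties in Lemma 4.3 are new.

## 3 Preliminaries

**Protocol.** Let $d\ge2$. In round $t\in[T]$, agent $m\in[M]$ sees a decision set $\mathcal D_{m,t}$, plays $x_{m,t}\in\mathcal D_{m,t}$, and observes $y_{m,t}=\langle\theta_m,x_{m,t}\rangle+\zeta_{m,t}$. Agents act simultaneously and may communicate freely between rounds. Our lower bounds also hold if they act one after another and share each reward immediately.

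**Regret.** The group regret is

$$\mathcal R(M,T)=\sum_{t=1}^T\sum_{m=1}^M\Big(\max_{x\in\mathcal D_{m,t}}\langle\theta_m,x\rangle-\langle\theta_m,x_{m,t}\rangle\Big).$$

**Assumption 3.1.**

1. **Decision sets:** each $\mathcal D_{m,t}$ is a nonempty compact subset of the unit ball. The array $\mathcal D=(\mathcal D_{m,t})$ is fixed in advance and revealed round by round.
2. **Noise:** given the past and the current actions, the noise variables of a round are independent, centered and 1-sub-Gaussian.

**Definition 3.1.** *(Generic regret) Fix $0\le\varepsilon\le\nu\le1/2$ with $\nu>0$. Let $u$ be uniform on the unit sphere and let $\theta_m=\nu u+\frac\varepsilon2v_m$. The generic regret of an algorithm $\mathcal A$ on $\mathcal D$ is*

$$\bar{\mathcal R}_{\mathcal A}(\mathcal D)=\mathbb E_u\ \sup_{\|v_1\|,\dots,\|v_M\|\le1}\ \mathbb E\big[\mathcal R(M,T)\big].$$

Every such instance is an $\varepsilon$-MALCB instance with $\|\theta_m\|\le3\nu/2<1$. The algorithm knows $d,M,T,\varepsilon,\nu$. By Markov's inequality, for all but a fraction $\delta$ of the directions $u$, every instance around $\nu u$ has expected regret at most $\bar{\mathcal R}_{\mathcal A}(\mathcal D)/\delta$.

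**Remark 3.1.** It is essential that the decision sets do not depend on $u$. The unit ball of $u^\perp$ cancels the common preference, and the lower bound of Do et al. [2023] then applies in dimension $d-1$.

**Notation.** Norms are Euclidean, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\xi$ for a standard Gaussian vector, and set

$$\ell=\log(2dMT),\qquad \kappa=\frac\varepsilon\nu,\qquad k_*=\Big(\frac{\varepsilon^4dT}{\nu^2}\Big)^{1/3}.$$

The last three terms of (1) equal $\sqrt{dT}$ times $k_*^{3/2}$, $k_*^{1/2}$ and $d^{1/2}$, respectively.

## 4 Main Results

Section 4.1 gives the improvement that a generic center allows, and Section 4.2 shows that it cannot be pushed further. The proofs are in the appendices.

### 4.1 The H-EXP4 algorithm

Let $L=MT$. Each $w\in\mathbb R^d$ defines a slightly regularized greedy policy

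$$\pi_{m,t}(w)=\arg\max_{x\in\operatorname{conv}\mathcal D_{m,t}}\Big\{\langle w,x\rangle-\frac{\|x\|^2}{2L}\Big\}.\tag{2}$$

This is the projection of $Lw$ onto $\operatorname{conv}\mathcal D_{m,t}$, so it is $L$-Lipschitz in $w$. Algorithm 1 runs exponential weights over assignments of such policies to agents. The parameter $\sigma$ controls the amount of personalization.

---

**Algorithm 1** H-EXP4

**Input:** learning rate $0<\eta\le1/(4d)$, spread $\sigma\ge0$.

Set $\gamma=2\eta d$. Split the agents into at most $1+4\eta M$ teams of size at most $1/(2\eta)$. Each team $\mathcal G$ proceeds as follows.

1. Let $P$ be the law of $\mathbf w=(w_0,(w_m)_{m\in\mathcal G})$, where $w_m=w_0+\sigma\xi_m$ and $w_0,\xi_m$ are independent standard Gaussian vectors.
2. In round $t$, form the distribution
$$p_t(d\mathbf w)\propto\exp\Big(\eta\sum_{t'<t}\sum_{m\in\mathcal G}\langle\pi_{m,t'}(w_m),\hat\theta_{m,t'}\rangle\Big)P(d\mathbf w).$$
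3. Each agent $m$ independently draws $X_{m,t}$. With probability $1-\gamma$ it equals $\pi_{m,t}(w_m)$ for a fresh $\mathbf w\sim p_t$. Otherwise it comes from the design of Lemma C.1 for $\mathcal D_{m,t}$. Let $\Sigma_{m,t}$ be the second moment matrix of this draw.
4. Each agent independently plays a random $x_{m,t}\in\mathcal D_{m,t}$ with mean $X_{m,t}$, and sets $\hat\theta_{m,t}=\Sigma_{m,t}^+X_{m,t}y_{m,t}$.

---

**Tuning.** If the fourth term attains the minimum in (1), the agents run OFUL independently. Otherwise, set $(k,\sigma)=(0,0)$ if one of the first two terms attains it, and $(k,\sigma)=(k_*,\kappa/\sqrt{k_*})$ if only the third does. Run Algorithm 1 with $\eta=\sqrt{(d+kM)/(dMT)}$. If this value exceeds $1/(4d)$, the agents may play arbitrarily.

To analyze the policies, let $h_m(w)$ be the maximum value in (2), averaged over $t\in[T]$. Call a function $h$ *regular* if it is convex, $\|\nabla h\|\le1$, and $\nabla h$ is $L$-Lipschitz. Each $h_m$ is regular, since $\nabla h_m=\frac1T\sum_t\pi_{m,t}$. The loss from using policy $w$ when the parameter is $z$ is controlled by

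$$B_h(z,w)=\langle z-w,\nabla h(z)-\nabla h(w)\rangle\ge0.$$

The first lemma bounds the cost of giving every agent the policy of the center.

**Lemma 4.1.** *(Common policy) If $h$ is regular and $g\sim\mathcal N(0,I/d)$, then*

$$\mathbb E\sup_{\|z-g\|\le\kappa}B_h(z,g)\le14\kappa^2d.$$

The second lemma says that about $k$ nats of information per agent divide this cost by $k$. The difficulty is that $z$ is chosen after $g$, so $z$ may lie where $h$ is very sharply curved. The Gaussian prior must also work without knowledge of $h$, which depends on future decision sets.

**Lemma 4.2.** *(Personalized policy) Let $h$ be regular, $1\le k\le d$, $0<\sigma^2\le1/d$, and $\Lambda=6+3\log(1+2L)$. There is a function $Y\ge0$ on $\mathbb R^d$, with mean at most $1$ under $\mathcal N(0,I/d)$, that has the following property. Whenever $\|g\|\le2$ and $\|z-g\|\le\sigma\sqrt k$, some distribution $Q$ satisfies*

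$$\frac1\Lambda\mathrm{KL}\big(Q\,\|\,\mathcal N(g,\sigma^2I)\big)+\frac{k}{\sigma^2d}\,\mathbb E_{w\sim Q}B_h(z,w)\le11k+\log(1+Y(g)).$$

Each agent thus pays about $\varepsilon^2dT/(\nu k)$ for approximation and $\sqrt{kdT}$ for learning. The two costs balance at $k=k_*$.

**Theorem 4.1.** *Under Assumption 3.1, the algorithm $\mathcal A$ tuned as above satisfies, for every $\mathcal D$,*

$$\bar{\mathcal R}_{\mathcal A}(\mathcal D)\lesssim\big(d\sqrt{MT}+M\Phi+dM\big)\log(2dMT).$$

### 4.2 Lower bound

**Theorem 4.2.** *Let $d\ge2$ and $M,T\ge1$, let $\varepsilon,\nu$ be as in Definition 3.1, and let the noise be standard Gaussian. For each of the following statements there is one compact decision set, given to all agents in all rounds, on which it holds.*

*(a) Every algorithm has $\bar{\mathcal R}_{\mathcal A}(\mathcal D)\gtrsim\min\{\nu MT,d\sqrt{MT}\}$. This set depends only on $d$, and the bound holds with all $v_m=0$.*

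*(b) Every algorithm, even one that is told $u$, has $\bar{\mathcal R}_{\mathcal A}(\mathcal D)\gtrsim M\Phi/\log d$.*

The unit ball cannot prove (b) in general. There, playing $u$ costs $O(\varepsilon^2/\nu)$ per round, a factor $d$ less than the second term of (1) requires. We use products of finite sets that have many well-separated, nearly tied points in most directions.

**Lemma 4.3.** *(Near-ties) Let $n\ge1000$, $0<r\le1/2$, $K=n^2$ and $\lambda^2=1+6(\log n)/n$. There is a finite set $\mathcal C$ of unit vectors in $\mathbb R^n$ such that at least half of all unit vectors $e$, in the uniform measure, have the following properties.*

1. *Every $c\in\mathcal C$ satisfies $\langle e,c\rangle\le\sqrt{1-r^2}$.*
2. *$\mathcal C$ contains points $c^{(j)}=\sqrt{1-r_j^2}\,e+r_j\omega_j$ for $j\in[K]$, where $r\le r_j\le\lambda r$ and the $\omega_j$ are unit vectors orthogonal to $e$.*
3. *$\frac1K\sum_j\omega_j\omega_j^\top\preceq\frac5nI$.*

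We call such a direction *crowded*. The points $c^{(j)}$ are tied to within $O(r^2\log n/n)$ under $e$, while a deviation of size $\varepsilon$ along $\omega_j$ favors $c^{(j)}$ by about $\varepsilon r$. So $r$ can be as large as about $\varepsilon n/(\nu\log n)$ and the deviation still decides which action is good. By property 3, finding that action is as hard as an $n$-armed bandit. We place a copy of $\mathcal C$ in each of $\lceil k_*\rceil$ blocks of coordinates.

## 5 Regimes of Dissimilarity

Every algorithm has regret at most $3\nu MT$, and $dM\le d\sqrt{MT}$ when $M\le T$. Theorems 4.1 and 4.2 therefore give the following.

**Corollary 5.1.** *If $M\le T$ and the noise is standard Gaussian, then*

$$\inf_{\mathcal A}\sup_{\mathcal D}\bar{\mathcal R}_{\mathcal A}(\mathcal D)=\tilde\Theta\big(\min\{\nu MT,d\sqrt{MT}\}+M\Phi\big).$$

Now take $\nu=1/2$ and $T\ge\max\{M,d^3\}$. The first term of (1) is then redundant up to constants, because $\min\{\varepsilon^2dT,(\varepsilon dT)^{2/3}\}\le\varepsilon(dT)^{3/4}\le\varepsilon T$. Beyond the shared cost $d\sqrt{MT}$, each agent pays the following.

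| Dissimilarity | Cost per agent | Attained by |
|---|---|---|
| $\varepsilon\lesssim(dT)^{-1/4}$ | $\varepsilon^2dT$ | a common policy |
| $(dT)^{-1/4}\lesssim\varepsilon\lesssim\sqrt d\,T^{-1/4}$ | $(\varepsilon dT)^{2/3}$ | partial personalization |
| $\varepsilon\gtrsim\sqrt d\,T^{-1/4}$ | $d\sqrt T$ | independent learning |

In particular, the homogeneous rate is attainable for all $\varepsilon\le(MT)^{-1/4}$, and the cost per agent reaches that of independent learning only at $\varepsilon\approx\sqrt d\,T^{-1/4}$. These are the square roots of the thresholds $1/\sqrt{MT}$ and $d/\sqrt T$ of Do et al. [2023]. At $\varepsilon=T^{-1/4}$, the middle rate is smaller than both of the others by a factor $d^{1/3}$.

**Corollary 5.2.** *Let $\nu=1/2$, $T\ge Md^4$ and $\varepsilon=d/\sqrt T$, with standard Gaussian noise. The algorithm of Theorem 4.1 has generic regret $O(d\sqrt{MT}\,\ell)$ on every $\mathcal D$. H-LinUCB, with its prescribed budget $\tau=\min\{\lfloor1/(2\varepsilon^2)\rfloor,T\}$, has generic regret $\Omega(dM\sqrt T)$ on some $\mathcal D$.*

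*Proof.* The first claim follows from $M\Phi\le2Md^3\le2d\sqrt{MT}$. For the second, H-LinUCB erases all statistics at round $\tau\le T/2$, and each agent then learns alone. Apply Theorem 4.2(a) to each agent separately over the remaining rounds. □

## 6 Conclusions

When the center is drawn uniformly after the decision sets are fixed, the price of heterogeneity per agent is $\Phi$, up to logarithms, for $M\le T$. This can be polynomially smaller than the worst-case price, and products of spherical codes show that it cannot be reduced further.

Our upper bound is information-theoretic. Algorithm 1 knows $\varepsilon$ and $\nu$, communicates in every round, and is not claimed to be computationally efficient. We do not know whether the same rate is possible with the communication budget of H-LinUCB. We have also not determined the sharp form of the additive term $dM$ when $M>T$.

## A Proof of Upper Bound

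### A.1 Proof of Lemma 4.1

Fix $g$ and let $f(y)=h(g+y)-h(g)-\langle\nabla h(g),y\rangle$. This function is convex and nonnegative with $f(0)=0$, so it is nondecreasing along rays from the origin. Let $\delta=z-g$ be nonzero with $\|\delta\|\le\kappa$, and let $e=\delta/\|\delta\|$. Then

$$B_h(z,g)=\langle\nabla f(\delta),\delta\rangle\le f(2\delta)-f(\delta)\le f(2\kappa e).$$

Jensen's inequality, conditional on $\langle\xi,e\rangle$, gives

$$\mathbb E_\xi f(2\kappa\xi)\ge\mathbb E_\xi f(2\kappa\langle\xi,e\rangle e)\ge\Pr[\langle\xi,e\rangle\ge1]\,f(2\kappa e)\ge\tfrac17f(2\kappa e).$$

The left side does not depend on $z$. Hence $\sup_zB_h(z,g)\le7\,\mathbb E_\xi[h(g+2\kappa\xi)-h(g)]$.

The vector $g+2\kappa\xi$ has the law of $\sqrt{1+4\kappa^2d}\,g$, and $h$ is 1-Lipschitz. The expectation of the last bound over $g$ is therefore at most $7(\sqrt{1+4\kappa^2d}-1)\,\mathbb E\|g\|\le14\kappa^2d$. □

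### A.2 Proof of Lemma 4.2

Let $s=k/d\le1$, $H=\nabla^2h$ and $F_s(w)=w+s\nabla h(w)$. Write $\varphi_\beta$ for the density of $\mathcal N(0,\beta^2I)$.

**Step 1: the function $Y$.** Define

$$\psi(w)=\log\det(I+2sH(w))-2k(\|w\|+1),\qquad Y(g)=\mathbb E_\xi\, e^{\psi(g+\sigma\xi)}.$$

If $g\sim\mathcal N(0,I/d)$, then $g+\sigma\xi$ has density $\varphi_\beta$ with $\beta^2=1/d+\sigma^2\ge1/d$. Since $\|F_{2s}(w)\|^2\le\|w\|^2+4s\|w\|+4s^2$, we have

$$\varphi_\beta(F_{2s}(w))\ge\varphi_\beta(w)\,e^{-2k(\|w\|+1)}.$$

Lemma C.3 now gives

$$\mathbb E\,Y(g)\le\int\varphi_\beta(F_{2s}(w))\det(I+2sH(w))\,dw=1.$$

**Step 2: the distribution $Q$.** Fix $g$ and $z$ as in the statement. Let $Q$ be the law of

$$w=F_s^{-1}\big(F_s(z)+\sigma\xi\big).$$

By Lemma C.3, $Q$ has density $\varphi_\sigma(F_s(w)-F_s(z))\det(I+sH(w))$, and $\|w-z\|\le\sigma\|\xi\|$. Thus $\mathsf K=\mathrm{KL}(Q\,\|\,\mathcal N(g,\sigma^2I))$ is finite and equals

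$$\mathsf K=\mathbb E\log\det(I+sH(w))+\frac{1}{2\sigma^2}\mathbb E\big[\|w-g\|^2-\|\sigma\xi\|^2\big].$$

Put $\delta=z-g$, $a=w-z$ and $b=s(\nabla h(w)-\nabla h(z))$. Then $\sigma\xi=a+b$ and $\langle a,b\rangle=sB_h(z,w)$, so

$$\begin{aligned}
\|w-g\|^2-\|\sigma\xi\|^2&=\|\delta\|^2+2\sigma\langle\delta,\xi\rangle-2\langle\delta,b\rangle-\|b\|^2-2sB_h(z,w)\\
&\le2\|\delta\|^2+2\sigma\langle\delta,\xi\rangle-2sB_h(z,w).
\end{aligned}$$

Taking expectations and using $\|\delta\|^2\le\sigma^2k$ yields

$$\mathsf K+\frac{s}{\sigma^2}\mathbb E B_h(z,w)\le\mathbb E\log\det(I+sH(w))+k.\tag{3}$$

**Step 3: bounding the determinant.** We have $\mathbb E\|w\|\le\|g\|+\sigma\sqrt k+\sigma\sqrt d\le4$. Lemma C.2, applied to $\psi$, gives

$$\mathbb E\log\det(I+2sH(w))\le\mathsf K+\log(1+Y(g))+10k.\tag{4}$$

For $0\le\alpha\le L$,

$$\log(1+2\alpha)-\log(1+\alpha)\ge\frac{\alpha}{1+2\alpha}\ge\frac{\min\{\alpha,1\}}3\ge\frac{\log(1+2\alpha)}{\Lambda}.$$

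Applying this to the eigenvalues of $sH$ shows that

$$\log\det(I+sH)\le(1-1/\Lambda)\log\det(I+2sH).$$

By (4), the right side of (3) is then at most $(1-1/\Lambda)\mathsf K+\log(1+Y(g))+11k$. Subtracting $(1-1/\Lambda)\mathsf K$ from both sides proves the lemma. □

### A.3 Proof of Theorem 4.1

Define the average gap of policy $w$ under parameter $z$ by

$$\Delta_m(z,w)=\frac1T\sum_{t=1}^T\Big(\max_{x\in\mathcal D_{m,t}}\langle z,x\rangle-\langle z,\pi_{m,t}(w)\rangle\Big).$$

By (2), $\max_x\langle z,x\rangle\le\langle z,\pi_{m,t}(z)\rangle+\frac1{2L}$ and $\langle w,\pi_{m,t}(z)-\pi_{m,t}(w)\rangle\le\frac1{2L}$. Together these give

$$\Delta_m(z,w)\le B_{h_m}(z,w)+1/L.\tag{5}$$

We first prove a guarantee for exponential weights with simultaneous actions.

**Proposition A.1.** *Fix parameters of norm at most $1$, a team $\mathcal G$, and a distribution $Q$ over $\mathbf w$. The expected regret of the team under Algorithm 1 is at most*

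$$2T\sum_{m\in\mathcal G}\mathbb E_Q\Delta_m(\theta_m,w_m)+\frac{2\,\mathrm{KL}(Q\|P)}\eta+36\eta d|\mathcal G|T.$$

*Proof.* Condition on the history before round $t$, and drop the indices $m,t$ for the moment. By Lemma C.1, every $a\in\operatorname{conv}\mathcal D$ lies in the range of $\Sigma$ and satisfies $a^\top\Sigma^+a\le d/\gamma=1/(2\eta)$. Hence $\mathbb E\langle a,\hat\theta\rangle=\langle a,\theta\rangle$, and $Z=\eta a^\top\Sigma^+X$ satisfies $|Z|\le1/2$.

The noise assumption, and Hoeffding's lemma for the rounding of $X$ to $x$, give

$$\mathbb E[e^{Zy}\mid X]\le e^{Z\langle\theta,X\rangle+Z^2}\le1+Z\langle\theta,X\rangle+4Z^2.$$

Here we used $e^\alpha\le1+\alpha+\alpha^2$ for $|\alpha|\le1$. Averaging over $X$,

$$\mathbb E\,e^{\eta\langle a,\hat\theta\rangle}\le\exp\big(\eta\langle a,\theta\rangle+4\eta^2a^\top\Sigma^+a\big).\tag{6}$$

These bounds multiply across agents, as one sees by integrating first the noise, then the roundings, and then the draws $X$.

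Let $o_{m,t}=\max_{x\in\mathcal D_{m,t}}\langle\theta_m,x\rangle$, abbreviate $\pi_{m,t}=\pi_{m,t}(w_m)$, and define

$$W_t=\int\exp\Big(\eta\sum_{t'\le t}\sum_{m\in\mathcal G}\big(\langle\pi_{m,t'},\hat\theta_{m,t'}\rangle-o_{m,t'}\big)\Big)dP,$$

$$A_t=\eta\sum_{m\in\mathcal G}\big(o_{m,t}-\langle\theta_m,\pi_{m,t}\rangle\big),\qquad V_t=4\eta^2\sum_{m\in\mathcal G}\pi_{m,t}^\top\Sigma_{m,t}^+\pi_{m,t}.$$

Both $A_t$ and $V_t$ lie in $[0,2\eta|\mathcal G|]\subseteq[0,1]$. Moreover, $\int V_t\,dp_t\le4\eta^2|\mathcal G|d/(1-\gamma)\le8\eta^2d|\mathcal G|$. By (6), the conditional expectation of $W_t/W_{t-1}$ is at most

$$\int e^{V_t-A_t}dp_t\le\int\Big(1-\frac{A_t}2+2V_t\Big)dp_t\le1-\frac12\int A_t\,dp_t+16\eta^2d|\mathcal G|.$$

Consequently,

$$\mathbb E\log W_T\le-\frac12\,\mathbb E\sum_t\int A_t\,dp_t+16\eta^2d|\mathcal G|T.$$

In the other direction, Lemma C.2 and unbiasedness give

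$$\mathbb E\log W_T\ge-\mathrm{KL}(Q\|P)-\eta T\sum_{m\in\mathcal G}\mathbb E_Q\Delta_m(\theta_m,w_m).$$

The team's expected regret is at most $\eta^{-1}\mathbb E\sum_t\int A_t\,dp_t+2\gamma|\mathcal G|T$. Combining the last three bounds proves the claim. □

*Proof of Theorem 4.1.* If $\Phi=d\sqrt T$, apply Lemma C.5. In the remaining cases, the tuning gives

$$\frac{d+kM}{\eta}=\eta dMT\le d\sqrt{MT}+M\sqrt{kdT}\le d\sqrt{MT}+M\Phi.\tag{7}$$

If $\eta>1/(4d)$, the trivial bound $2MT\le8\eta dMT$ suffices. So assume $\eta\le1/(4d)$.

Write $u=g/\|g\|$ with $g\sim\mathcal N(0,I/d)$, and let $\mathcal E=\{1/2\le\|g\|\le2\}$. The variable $\|g\|^2$ has mean $1$ and variance at most $1$. The Paley–Zygmund and Chebyshev inequalities give $\Pr(\mathcal E)\ge\frac9{32}-\frac19>\frac16$. Given $\mathcal E$, the direction $u$ is still uniform. It therefore suffices to bound the regret for each $g\in\mathcal E$, uniformly over the $v_m$, and to average conditionally on $\mathcal E$.

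For $g\in\mathcal E$, put $z_m=\|g\|\theta_m/\nu$. Then $\|z_m-g\|\le\kappa$. Since $\Delta_m$ is positively homogeneous in its first argument, (5) gives

$$\Delta_m(\theta_m,w)\le2\nu B_{h_m}(z_m,w)+1/L.\tag{8}$$

We also use that $\mathrm{KL}(\mathcal N(g,\rho I)\,\|\,\mathcal N(0,I))\le2+\frac d2\log\frac1\rho$ for $0<\rho\le1$.

**Case 1: $k=\sigma=0$.** Let $Q$ set every $w_m$ equal to $w_0\sim\mathcal N(g,I/(dL^4))$. Then $\mathrm{KL}(Q\|P)\lesssim d\ell$. The policies are $L$-Lipschitz and $\mathbb E\|w_0-g\|\le L^{-2}$, so (8) gives

$$\mathbb E_Q\Delta_m(\theta_m,w_m)\le2\nu\sup_{\|z-g\|\le\kappa}B_{h_m}(z,g)+2/L.$$

The supremum is always at most $2\kappa$. By Lemma 4.1, its mean given $\mathcal E$ is at most $84\kappa^2d$. The conditional mean of the right side is therefore $O(\Phi/T+1/L)$.

**Case 2: $k=k_*$.** The third term of (1) is the smallest, so $1\le k\le d$ and

$$\nu\sigma^2dT=\Phi=\sqrt{kdT}\le\varepsilon T.$$

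In particular, $1/(dT)\le\sigma^2\le1/d$. Apply Lemma 4.2 to $h_m$, $g$ and $z_m$, obtaining $Y_m$ and $Q_m$. Let $\Gamma_m=11k+\log(1+Y_m(g))$. This quantity does not depend on the deviations, and

$$\mathbb E[\Gamma_m\mid\mathcal E]\le11k+\log7\le13k.$$

Let $Q$ draw $w_0\sim\mathcal N(g,\sigma^2I/M)$ and $w_m\sim Q_m$, all independently. Expanding the Gaussian density shows that

$$\mathbb E_{w_0}\mathrm{KL}\big(Q_m\|\mathcal N(w_0,\sigma^2I)\big)=\mathrm{KL}\big(Q_m\|\mathcal N(g,\sigma^2I)\big)+\frac d{2M}.$$

The chain rule, Lemma 4.2 and (8) now give

$$\mathrm{KL}(Q\|P)\lesssim d\ell+\ell\sum_{m\in\mathcal G}\Gamma_m,\qquad\mathbb E_Q\Delta_m(\theta_m,w_m)\le\frac{2\Phi}{T}\cdot\frac{\Gamma_m}{k}+\frac1L.$$

**Conclusion.** In either case, sum Proposition A.1 over the at most $1+4\eta M$ teams and average over $g$ given $\mathcal E$. This yields

$$\bar{\mathcal R}_{\mathcal A}(\mathcal D)\lesssim M\Phi+1+\frac{\big((1+4\eta M)d+kM\big)\ell}{\eta}+\eta dMT.$$

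The theorem follows from (7). □

## B Proof of Lower Bound

### B.1 Proof of Lemma 4.3

Fix a unit vector $e$. The uniform measure $\mu(s)$ of the cap $\{c:\langle e,c\rangle\ge\sqrt{1-s^2}\}$ is proportional to $\int_0^sq^{n-2}(1-q^2)^{-1/2}dq$. A change of variables gives $\mu(\lambda r)\ge\lambda^{n-1}\mu(r)$.

For $n\ge1000$ we have $\lambda^2\le1.05$. The inequality $\log(1+\alpha)\ge\alpha/(1+\alpha)$ then gives $\lambda^{n-1}\ge n^{2.8}\ge50n^2$.

Let $\mathcal C$ be a uniform Poisson process on the sphere, with intensity chosen so that the cap with parameter $r$ contains $1/10$ of a point on average. Property 1 fails with probability at most $1/10$. The cap with parameter $\lambda r$ contains at least $5K$ points on average. By Chebyshev's inequality, it contains fewer than $K$ points with probability at most $1/10$.

Suppose that neither failure occurs, and take the $K$ points with the largest heights $\langle e,c\rangle$. They satisfy property 2. Given all the heights, their directions $\omega_j$ are independent and uniform on the unit sphere of $e^\perp$. Hence

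$$\mathbb E\Big\|\frac1K\sum_j\omega_j\omega_j^\top-\frac{I-ee^\top}{n-1}\Big\|_F^2\le\frac1K=\frac1{n^2}.$$

With conditional probability at least $8/9$, this Frobenius norm is at most $3/n$, which implies property 3.

Each $e$ is therefore crowded with probability more than $1/2$. By Fubini's theorem, some realization of $\mathcal C$ makes at least half of all directions crowded. □

### B.2 Product decision sets

Take $k$ disjoint blocks of $n\ge2$ coordinates, with $d/2\le kn\le d$. For a compact set $\mathcal C$ of unit vectors in $\mathbb R^n$, let

$$\mathcal D(\mathcal C,k)=\big\{k^{-1/2}(c_1,\dots,c_k,0):c_1,\dots,c_k\in\mathcal C\big\}.$$

Let $\vartheta_{m,b}$ be $\sqrt k$ times block $b$ of $\theta_m$. The mean reward of agent $m$ is $\frac1k\sum_b\langle\vartheta_{m,b},c_b\rangle$. The regret is thus a sum over agents, rounds and blocks of the nonnegative *block regrets*

$$\frac1k\Big(\max_{c\in\mathcal C}\langle\vartheta_{m,b},c\rangle-\langle\vartheta_{m,b},c_b\rangle\Big).$$

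Write block $b$ of $u$ as $a_be_b/\sqrt k$, where $a_b\ge0$ and $e_b$ is a uniform unit vector independent of $a_b$. The standard moments of the sphere give

$$\mathbb Ea_b^2=\frac{kn}d\in\Big[\frac12,1\Big],\qquad\mathbb Ea_b^4=\frac{k^2n(n+2)}{d(d+2)}\le2(\mathbb Ea_b^2)^2.$$

By the Paley–Zygmund and Markov inequalities,

$$\Pr[1/4\le a_b\le4]\ge\frac12\Big(\frac78\Big)^2-\frac1{16}>\frac14.\tag{9}$$

The next lemma handles the case where $\mathcal C$ is a circle.

**Lemma B.1.** *Let $n=2$ and let $\mathcal C$ be the unit circle. Suppose two instances differ only in block $b$ of the agents in a set $S$. For these agents, $\vartheta_{m,b}=\nu ae$ in the first instance and $\vartheta_{m,b}=\nu ae'$ in the second. Here $a\in[1/4,4]$, and $e,e'$ are unit vectors at distance $r>0$. Let $N=|S|T$ and assume $\nu r^2\le k/(8\sqrt N)$. Then the expected block-$b$ regrets of $S$ in the two instances sum to at least $\nu r^2N/(128k)$.*

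*Proof.* In the first instance, playing $c$ in block $b$ costs $\frac{\nu a}{2k}\|c-e\|^2$. Let $U$ be the expectation, in that instance, of the sum of $\|c-e\|^2$ over the $N$ plays. If $U\ge Nr^2/16$, we are done.

Otherwise, use $\langle c,e-e'\rangle=\langle c-e,e-e'\rangle+r^2/2$. By Lemma C.4, the divergence of the first law of the interaction from the second is at most

$$\frac{\nu^2a^2}{2k^2}\Big(2r^2U+\frac{Nr^4}2\Big)\le\frac{8\nu^2Nr^4}{k^2}\le\frac18.$$

In the first instance, the expected fraction of plays with $\|c-e\|>r/2$ is at most $1/4$. By Lemma C.4, it is at most $1/2$ in the second. Every other play has $\|c-e'\|\ge r/2$, and costs at least $\nu r^2/(32k)$ in the second instance. □

### B.3 Proof of Theorem 4.2

**Part (a).** Use $k=\lfloor d/2\rfloor$ circles, and set all $v_m=0$. Let $r^2=\min\{1,k/(8\nu\sqrt{MT})\}$, and let $O_b$ rotate block $b$ through an angle whose chord has length $r$. The vectors $u$ and $O_bu$ have the same law and the same value of $a_b$.

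Apply Lemma B.1 to this pair with $S=[M]$, use (9), and sum over the blocks. The expected regret is at least

$$\frac{\nu r^2MT}{1024}\gtrsim\min\{\nu MT,d\sqrt{MT}\}.$$

**Part (b).** We may assume $\varepsilon>0$. We bound the supremum over the deviations from below by an average. All comparisons below keep $u$ fixed, so the algorithm may know it.

**Case 1: $d<2000$ or $k_*>d/2000$.** Use the same circles, now with

$$r^2=\min\Big\{\frac{\varepsilon^2}{4\nu^2},\frac{k}{8\nu\sqrt T}\Big\}.$$

Obtain $\theta_m$ from $\nu u$ by applying each $O_b$ with probability $1/2$, independently over agents and blocks. Then $\|\theta_m-\nu u\|\le\nu r\le\varepsilon/2$.

For each pair $(m,b)$, condition on all the other choices and apply Lemma B.1 with $S=\{m\}$. Together with (9), this gives

$$\bar{\mathcal R}_{\mathcal A}(\mathcal D)\ge\frac{\nu r^2MT}{1024}\gtrsim M\min\Big\{\frac{\varepsilon^2T}\nu,d\sqrt T\Big\}.$$

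If $d<2000$, this is $\gtrsim M\Phi$ by the second and fourth terms of (1). If $k_*>d/2000$, then $\varepsilon^2T/\nu=k_*^{3/2}\sqrt{T/d}\gtrsim d\sqrt T$, and the same conclusion holds.

**Case 2: $d\ge2000$ and $k_*\le d/2000$.** Set

$$k=\lceil k_*\rceil,\qquad n=\lfloor d/k\rfloor\ge1000,\qquad r=\min\Big\{\frac12,\frac{\varepsilon n}{192\,\nu\log n}\Big\}.$$

These choices satisfy

$$\nu r\ge\frac\varepsilon2,\qquad\frac{24\nu r^2\log n}{n}\le\frac{\varepsilon r}8,\qquad\varepsilon^2r^2T\le\frac{k_*^3n^2}{192^2d}\le\frac{k^2n}{192^2}.\tag{10}$$

The first inequality uses $\varepsilon\le\nu$ and $n/\log n\ge144$.

Use the decision set $\mathcal D(\mathcal C,k)$, with $\mathcal C$ from Lemma 4.3. Call block $b$ *good* if $a_b\in[1/4,4]$ and $e_b$ is crowded. By (9) and independence, each block is good with probability at least $1/8$.

Given $u$, draw independent indices $J_{m,b}$ for all agents and good blocks. Each index equals $0$ with probability $1/2$ and is otherwise uniform on $[K]$. Let block $b$ of $v_m$ be $\omega_{J_{m,b}}/\sqrt k$, where $\omega_1,\dots,\omega_K$ are the vectors associated with $e_b$ and $\omega_0=0$. Set all other coordinates of $v_m$ to zero. Then $\|v_m\|\le1$.

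Fix an agent $m$, a good block $b$, and all indices other than $J_{m,b}$. Drop the subscript $b$. Let $\mathbb P_j$ be the law of the whole interaction when $J_{m,b}=j$, so that the block parameter is $\nu ae+\frac\varepsilon2\omega_j$. Let $R_j$ be the expected regret of agent $m$ in this block under $\mathbb P_j$. We claim that

$$\frac12R_0+\frac1{2K}\sum_{j=1}^KR_j\ge\frac{\varepsilon rT}{32k}.\tag{11}$$

Let $c_t$ be the point that the agent plays in this block in round $t$, and let $c_t^\perp$ be its projection onto $e^\perp$. Put $U=\mathbb E_0\sum_t\|c_t^\perp\|^2$.

*Suppose that $U\ge6r^2T$.* We have $\langle e,c^{(1)}\rangle\ge1-2r^2$ and $\langle e,c_t\rangle\le1-\|c_t^\perp\|^2/2$. By (10),

$$R_0\ge\frac{\nu a}k\Big(\frac U2-2r^2T\Big)\ge\frac{\nu r^2T}{4k}\ge\frac{\varepsilon rT}{8k},$$

which proves (11).

*Suppose instead that $U<6r^2T$.* Since each $\omega_j$ is orthogonal to $e$, property 3 gives

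$$\frac1K\sum_{j=1}^K\mathbb E_0\sum_t\langle\omega_j,c_t\rangle^2\le\frac{5U}{n}\le\frac{30r^2T}n.\tag{12}$$

Let $N_j$ count the rounds in which $\langle\omega_j,c_t\rangle\ge r/2$. By (12), $\frac1K\sum_j\mathbb E_0N_j\le120T/n\le T/4$.

Under $\mathbb P_0$ and $\mathbb P_j$, only the mean rewards of agent $m$ differ, and they differ by $\frac\varepsilon{2k}\langle\omega_j,c_t\rangle$. Lemma C.4, (12) and (10) give

$$\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2}{8k^2}\cdot\frac{30r^2T}n\le\frac18.$$

By Lemma C.4 and the concavity of the square root, $\frac1K\sum_j\mathbb E_jN_j\le T/2$.

Properties 1 and 2 imply

$$\langle e,c_t-c^{(j)}\rangle\le\sqrt{1-r^2}-\sqrt{1-\lambda^2r^2}\le(\lambda^2-1)r^2=\frac{6r^2\log n}n.$$

Under $\mathbb P_j$, each round not counted by $N_j$ therefore has block regret at least

$$\frac1k\Big\langle\nu ae+\frac\varepsilon2\omega_j,\ c^{(j)}-c_t\Big\rangle\ge\frac1k\Big(\frac{\varepsilon r}4-\frac{24\nu r^2\log n}n\Big)\ge\frac{\varepsilon r}{8k}.$$

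Hence $\frac1K\sum_jR_j\ge\varepsilon rT/(16k)$, which again proves (11).

Finally, average (11) over the other indices, sum over agents and good blocks, and average over $u$. This gives $\bar{\mathcal R}_{\mathcal A}(\mathcal D)\ge\varepsilon rMT/256$. Since $d/(4\max\{1,k_*\})\le n\le d$,

$$\varepsilon rT\gtrsim\min\Big\{\varepsilon T,\ \frac{\varepsilon^2dT}{\nu\max\{1,k_*\}\log d}\Big\}\ge\frac\Phi{\log d}.$$

The last step uses that $\varepsilon^2dT/(\nu k_*)$ is the third term of (1). □

## C Supporting Lemmas

**Lemma C.1.** *(Kiefer–Wolfowitz; [Lattimore and Szepesvári, 2020, Theorem 21.1]) Every nonempty compact $\mathcal D\subset\mathbb R^d$ supports a distribution whose second moment matrix $\Sigma$ has range $\operatorname{span}\mathcal D$ and satisfies $x^\top\Sigma^+x\le d$ for all $x\in\mathcal D$. By convexity, the bound extends to $\operatorname{conv}\mathcal D$.*

**Lemma C.2.** *(Donsker–Varadhan inequality) For probability measures $P,Q$ and a $Q$-integrable function $f$, we have $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.*

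**Lemma C.3.** *([Minty, 1962]; Rademacher's and Alexandrov's theorems and the area formula [Evans and Gariepy, 1992]) Let $h$ be convex with an $L$-Lipschitz gradient, and let $s>0$. The Hessian $H$ exists almost everywhere, is symmetric, and has eigenvalues in $[0,L]$. The map $F_s=\mathrm{id}+s\nabla h$ is a Lipschitz bijection of $\mathbb R^d$ with a 1-Lipschitz inverse. For every measurable $f\ge0$,*

$$\int f(F_s(w))\det(I+sH(w))\,dw=\int f(y)\,dy.$$

**Lemma C.4.** *(Divergence decomposition and Pinsker's inequality; [Lattimore and Szepesvári, 2020, Chapters 14 and 15]) Let $\mathbb P,\mathbb P'$ be the laws of the interaction of one algorithm with parameters $(\theta_m)$ and $(\theta'_m)$, under the same decision sets and standard Gaussian noise. Then*

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac12\,\mathbb E\sum_{m,t}\langle\theta_m-\theta'_m,x_{m,t}\rangle^2.$$

*Moreover, every $[0,1]$-valued statistic $Z$ satisfies $|\mathbb EZ-\mathbb E'Z|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}$.*

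**Lemma C.5.** *([Abbasi-Yadkori et al., 2011]) If the parameter and the actions have norm at most $1$ and the noise is conditionally 1-sub-Gaussian, then OFUL, suitably tuned, has expected regret $O(d\sqrt T\log(2T))$ over $T$ rounds.*
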